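# Sharp Convergence Rates of the Controls in the Method of Multipliers for Higher-Order State Constraints

Claude

*Autonomous unpublished manuscript*

The method of multipliers with a fixed penalty is studied for linear control systems without control constraints. The cost is smooth, convex, and strongly convex in the control. The state constraints are affine, have a common order $\varkappa\ge2$, satisfy a rank condition, hold strictly at the initial time, and are repeated as terminal constraints. We prove that the $k$-th control has $L_2$ error $O(k^{-3/8})$ for $\varkappa=2$ and $O(k^{-2/5})$ for $\varkappa\ge3$, provided the subproblem tolerances are $O(k^{-7/4})$ and $O(k^{-9/5})$, respectively. The multipliers may be unbounded, and nothing is assumed about the contact set. The exponent is optimal for every $\varkappa\ge2$.

## INTRODUCTION

Outrata and Kříž [9] treat the state constraints of a convex control problem by an augmented Lagrangian in $L_2$. Their Theorem 2.4 states that, if the multiplier iterates are bounded and the tolerances satisfy $\sum\sqrt{\alpha_k}<\infty$, then the controls are asymptotically minimizing and their weak cluster points are optimal. For constraints of order two or more, however, the Lagrange multiplier commonly has atoms, and the boundedness hypothesis then fails.

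Convergence without this hypothesis is now known in several settings. Karl and Wachsmuth [6] obtain strong convergence in elliptic control, with penalties that in general tend to infinity. Wang, Yu and Song [12] treat parabolic control without assuming that a multiplier exists. Andrews, Carpentier and Taylor [1] cover general convex problems in Hilbert space and bound the constraint residual by $O(k^{-1/2})$. The closest work on error estimates is that of Güler [4] on the proximal point method, of Frick and Grasmair [3] on the multiplier method under variational source conditions, and of Hintermüller, Schiela and Wollner [5] on the quadratic penalty for state constraints.

The usual way to estimate the control error is to take the square root of an error in the optimal value. For our problems this cannot give more than $k^{-1/3}$, because one ordinary touch point already makes the dual gap of exact order $k^{-2/3}$ (Theorem 3.1). We show that the controls nevertheless converge faster, and we determine the worst-case exponent. The class of problems, described in Sec. 1, is narrower than that of [9]. Within it, the boundedness hypothesis is removed and weak cluster points are replaced by a sharp norm estimate for every iterate. To our knowledge this estimate is new.

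The proof corrects a standard energy of the proximal point method (cf. [4]) so that the contribution of the touch points cancels. Two further ingredients are borrowed. Lemma 2.2 is a one-dimensional form of an observation of Fefferman and Phong [2] on nonnegative functions. The minimization behind (17), which is solved by a truncated parabola, is familiar from the porous medium equation [8]. We do not assume finitely many contacts, since infinitely many occur already for third-order constraints [10].

The following notation is used: $y^+=\max\{y,0\}$, $W_p^j$ is the Sobolev space of functions with $j$ derivatives in $L_p$, and $\langle\cdot,\cdot\rangle$ denotes both a scalar product and the pairing of a measure with a continuous function. The letters $c,C$ denote positive constants independent of the iteration index and of the contact point considered.

## 1. PROBLEM FORMULATION

We consider the problem

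$$S(u)=\varphi(x(T))+\int_0^T\psi(x(t),u(t))\,dt\to\inf$$

subject to

$$\dot x=Ax+Bu,\qquad x(0)=x_0,\qquad u\in U=L_2[0,T,R^l],$$

$$Gx(t)\le b(t)\ \text{ on }[0,T],\qquad Gx(T)\le b(T),$$

where $A,B,G$ are constant matrices and $b$ is a $C^\infty$ function with values in $R^m$. We assume that

(i) $\varphi,\psi$ are $C^\infty$ with bounded second derivatives, and $\varphi$ and $\psi(x,u)-\frac\sigma2|u|^2$ are convex for some $\sigma>0$;

(ii) for some $\varkappa\ge2$, $GA^jB=0$ for $0\le j\le\varkappa-2$, and $GA^{\varkappa-1}B$ has rank $m$;

(iii) $Gx_0<b(0)$ in every coordinate.

The terminal constraint is redundant, but it receives its own multiplier. Thus the constraint space is $H=L_2[0,T,R^m]\times R^m$. We identify it with $L_2(\Omega)$, where $\Omega$ consists of $m$ disjoint copies of $[0,T]$, each carrying Lebesgue measure plus a unit mass at $T$. Intervals and distances always refer to a single copy.

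Put $q(u)=Gx(u)-b\in C(\Omega)$ and let $\Pi$ be the linear part of $q$. Let $W$ be the space of functions of class $W_2^\varkappa$ on each copy whose derivatives of order less than $\varkappa$ vanish at $0$. By (i), $S$ is $\sigma$-strongly convex and has a Lipschitz gradient on $U$.

**Lemma 1.1.** The operator $\Pi:U\to W$ is bounded and has a bounded right inverse. There is a control $\bar u$ with $q(\bar u)<0$ on $\Omega$. The problem has a unique solution $\hat u$, and its slack $\zeta=-q(\hat u)$ belongs to $W_\infty^{2\varkappa-1}$. There is a finite measure $\nu\ge0$, carried by the zeros of $\zeta$, such that $\nabla S(\hat u)+\Pi^*\nu=0$ and, with $\mu=S(\hat u)$,

$$\mu-S(u)\le\langle\nu,q(u)\rangle-\tfrac\sigma2\|u-\hat u\|^2\qquad(u\in U).\tag1$$

*Proof.* If $\dot z=Az+Bv$ and $z(0)=0$, then

$$(\Pi v)^{(j)}=GA^jz\quad(j<\varkappa),\qquad(\Pi v)^{(\varkappa)}=GA^\varkappa z+GA^{\varkappa-1}Bv.$$

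Let $K$ be a right inverse of $GA^{\varkappa-1}B$. For $h\in W$, the feedback $v=K(h^{(\varkappa)}-GA^\varkappa z)$ gives $\Pi v=h$ and $\|v\|\le C\|h\|_W$. Taking for $h$ a large negative multiple of $t^\varkappa$ gives $\bar u$, by (iii).

Strong convexity gives $\hat u$. A convex problem with a strictly feasible point and constraint space $C(\Omega)$ has a measure $\nu\ge0$ such that its solution minimizes $S+\langle\nu,q\rangle$ and $\langle\nu,q(\hat u)\rangle=0$ [7, Sec. 8.3]. This yields (1) and the stationarity equation. Along the optimal pair $(\hat x,\hat u)$ the latter reads

$$-\psi_u(t)=B^Te^{A^T(T-t)}\nabla\varphi(\hat x(T))+\int_t^TB^Te^{A^T(\tau-t)}\psi_x(\tau)\,d\tau+\int_{(t,T]}B^Te^{A^T(\tau-t)}G^Td\nu(\tau).$$

By (ii), the last kernel, extended by zero for $\tau\le t$, is of class $W_\infty^{\varkappa-1}$. Hence so is the last integral. Since $\psi_{uu}\ge\sigma I$, the control is a smooth function of $x$ and $\psi_u$. The equation therefore gives $\hat u\in L_\infty$, and it improves $\hat u\in W_\infty^j$ to $\hat u\in W_\infty^{j+1}$ for $j<\varkappa-1$. Consequently $\zeta^{(\varkappa)}\in W_\infty^{\varkappa-1}$. □

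We use the scheme of [9, (18), (19)], which comes from Rockafellar [11], with any fixed penalty $r>0$. Dividing the cost and the tolerances by $2r$, we may assume $2r=1$. With the sign of the multiplier in [9] reversed, the augmented Lagrangian is

$$L(u,\lambda)=S(u)+\tfrac12\|(\lambda+q(u))^+\|^2-\tfrac12\|\lambda\|^2.$$

Starting from any $\lambda_0\in H$, the scheme generates sequences with

$$L(u_k,\lambda_k)\le\inf_uL(u,\lambda_k)+\alpha_k,\qquad\lambda_{k+1}=(\lambda_k+q(u_k))^+.\tag2$$

The dual gap of $\lambda\ge0$ is

$$f(\lambda)=\mu-\min_u\,[S(u)+\langle\lambda,q(u)\rangle]\ge\langle\lambda,\zeta\rangle\ge0.\tag3$$

## 2. CONVERGENCE OF THE CONTROLS

Put $\beta=3$ if $\varkappa=2$ and $\beta=4$ if $\varkappa\ge3$. Let $s=\beta/(\beta+1)$, so that $s=3/4$ or $s=4/5$.

**Theorem 2.1.** Let (i)–(iii) hold and let $\alpha_k=O(k^{-1-s})$. Then every sequence generated by (2) satisfies, for $k\ge1$,

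$$\|u_k-\hat u\|\le Ck^{-s/2},\qquad|\langle\lambda_k-\nu,h\rangle|\le Ck^{-s/2}\|h\|_W\quad(h\in W).$$

*Remark.* Every nonincreasing sequence with $\sum\sqrt{\alpha_k}<\infty$ is $o(k^{-2})$ and is therefore admitted. So is $\alpha_k=k^{-1-s}$, for which that series diverges.

The proof rests on five lemmas. Throughout, $k$ is sufficiently large, and

$$q_k=q(u_k),\qquad d_k=\lambda_{k+1}-\lambda_k,\qquad\varepsilon_k=\|u_{k-1}-\hat u\|.$$

Since $d_k=\max\{q_k,-\lambda_k\}$ and $\lambda_k\ge0$, we have pointwise

$$d_k=q_k\ \text{ if }q_k\ge0,\qquad q_k\le d_k\le0\ \text{ if }q_k<0,\qquad\lambda_{k+1}d_k=\lambda_{k+1}q_k.\tag4$$

**Lemma 2.1.** The multipliers are bounded in $L_1(\Omega)$, and

$$f(\lambda_{k+1})\le\mu-S(u_k)-\langle\lambda_{k+1},q_k\rangle+C\alpha_k,\tag5$$

$$f(\lambda_k)\ge\langle\lambda_k,\zeta\rangle+\tfrac\sigma4\varepsilon_k^2-C\alpha_{k-1},\tag6$$

$$|\langle\lambda_k-\nu,h\rangle|\le C(\varepsilon_k+\sqrt{\alpha_{k-1}})\|h\|_W\qquad(h\in W).\tag7$$

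*Proof.* The gradient of $L(\cdot,\lambda)$ is Lipschitz uniformly in $\lambda$, so (2) gives

$$\|\nabla S(u_k)+\Pi^*\lambda_{k+1}\|^2\le C\alpha_k.$$

The vector on the left is the gradient at $u_k$ of the $\sigma$-strongly convex function $S+\langle\lambda_{k+1},q\rangle$. Comparing its value at $u_k$ with its minimum gives (5), and comparing with its value at $\hat u$ gives (6). Subtracting $\nabla S(\hat u)+\Pi^*\nu=0$ and using the right inverse of $\Pi$ gives (7).

By (3)–(5),

$$f(\lambda_{k+1})\le f(\lambda_k)-\langle d_k,q_k\rangle+C\alpha_k\le f(\lambda_k)+C\alpha_k.$$

Hence $f(\lambda_k)$ is bounded. Finally, $f(\lambda_k)\ge\mu-S(\bar u)+c\|\lambda_k\|_{L_1}$. □

Let $Z$ be the set of zeros of $\zeta$ in the open intervals $(0,T)$. For $t\in Z$ put $a(t)=\zeta''(t)/2\ge0$.

**Lemma 2.2.** For $t\in Z$, $a=a(t)$ and $t+\theta\in[0,T]$,

$$|\zeta(t+\theta)-a\theta^2|\le\begin{cases}C|\theta|^3,&\beta=3,\\ C(\sqrt a\,|\theta|^3+\theta^4),&\beta=4.\end{cases}\tag8$$

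There is $c_0>0$ such that, with $\ell(t)=c_0a^{1/(\beta-2)}$, the interval $[t-\ell(t),t+\ell(t)]$ lies in $(0,T)$ and

$$\tfrac12a\theta^2\le\zeta(t+\theta)\le\tfrac32a\theta^2\qquad(|\theta|\le\ell(t)).\tag9$$

*Proof.* If zeros accumulate at $T$, Rolle's theorem shows that all derivatives of $\zeta$ of order less than $\beta$ vanish there. In that case extend $\zeta$ by zero beyond $T$. Since $\zeta(0)>0$, there is in either case a $\tau>0$ such that $\zeta$ is nonnegative and uniformly of class $W_\infty^\beta$ on all intervals $[t-\tau,t+\tau]$, $t\in Z$.

For $\beta=3$, (8) is Taylor's formula. For $\beta=4$ we have

$$0\le a\theta^2+\tfrac16\zeta'''(t)\theta^3+C\theta^4\qquad(|\theta|\le\tau).$$

Taking $\theta=\pm c\sqrt a$, or letting $\theta\to0$ if $a=0$, gives $|\zeta'''(t)|\le C\sqrt a$ and hence (8). For small $c_0$, (9) follows. If $\zeta$ was extended, (9) shows that the interval does not contain the zero $T$. Otherwise $Z$ stays away from $T$ and it suffices to decrease $c_0$. □

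We now select the contact points that need a correction at step $k$. Put

$$w=w_k=k^{-1/(\beta+1)},\qquad\text{so that}\qquad w^\beta=k^{-s}=\frac1{kw}.$$

Enumerate as $t_i$ the points of $Z$ with $a_i=a(t_i)>0$. Write $\nu_i=\nu(\{t_i\})$ and $\ell_i=\ell(t_i)$. By (9), every other zero is farther than $\ell_i$ from $t_i$. Define

$$\delta_i=\Big(\frac{3\nu_i}{4ka_i}\Big)^{1/3},\qquad\eta_i=a_i\delta_i^2.$$

We add a second index $k$ when necessary. Then

$$\tfrac43k\eta_i\delta_i=\nu_i,\qquad\eta_i^3=\tfrac9{16}\nu_i^2a_ik^{-2}.\tag{10}$$

For a constant $\Gamma$ let

$$Z_k=\{t_i:\eta_i\ge\Gamma w^\beta\}.$$

These sets increase with $k$, because $s>2/3$. For $t_i\in Z_k$, (10) gives $\delta_i\le\nu_iw/\Gamma$, and so $a_i\ge\Gamma^3\nu_i^{-2}w^{\beta-2}$. We fix $\Gamma$ so large that

$$\sum_{Z_k}\delta_i\le\frac w{12},\qquad\ell_i\ge4w\quad(t_i\in Z_k).\tag{11}$$

In particular $Z_k$ is finite.

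For $t_i\in Z_k$ let $I_i$ and $J_i$ be the intervals with centre $t_i$ and radii $6\delta_i$ and $12\delta_i$. The $J_i$ are disjoint. By (8) and (9),

$$|\zeta(t)-a_i(t-t_i)^2|\le Cw^\beta\ \text{ on }J_i,\qquad\zeta(t)\ge18\eta_i\ \text{ if }6\delta_i\le|t-t_i|\le\ell_i.\tag{12}$$

For $\beta=4$ we used here $\sqrt{a_i}\,\delta_i^3\le C/(k\sqrt{a_i})\le Cw^4$.

With $\chi(\tau)=\min\{1,(2-|\tau|/6)^+\}$, set

$$p_k(t)=\tfrac23\sum_{Z_k}\eta_i\,\chi\Big(\frac{t-t_i}{\delta_i}\Big),\qquad\Delta_k=w^\beta+w^{\beta/2}\varepsilon_k,$$

$$M_k=\sum_{Z_k}\nu_i\eta_i,\qquad N_k=\sum_{Z_k}\eta_i\int_{I_i}\lambda_k,\qquad Q_k=\int_{\Omega\setminus\bigcup I_i}\lambda_k\zeta.$$

By (10), both $M_k$ and $\max p_k$ are $O(k^{-2/3})$. The next lemma shows that $\lambda_k$ puts enough mass near $Z_k$.

**Lemma 2.3.** $M_k\le N_k+\frac1{18}Q_k+C\Delta_k$.

*Proof.* It suffices to find $h\in W$, $h\ge0$, such that $h(t_i)=\eta_i$ on $Z_k$ and

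$$\|h\|_W\le Cw^{\beta/2},\qquad h\le\eta_i+Cw^\beta\ \text{ on }I_i,\qquad h\le\zeta/18\ \text{ off }\textstyle\bigcup I_i.\tag{13}$$

Indeed, (7) then gives $M_k\le\langle\nu,h\rangle\le\langle\lambda_k,h\rangle+C\Delta_k$, and the $L_1$ bound on $\lambda_k$ finishes the proof.

Let $\varkappa=2$. Choose a smooth $\chi_0$ supported in $(-\frac12,\frac12)$ with $0\le\chi_0\le1=\chi_0(0)$, and put

$$h(t)=\sum_{Z_k}\eta_i\,\chi_0((t-t_i)/\ell_i).$$

The supports are disjoint, so the pointwise bounds follow from (12). By (11),

$$\|h\|_W^2\le C\sum\eta_i^2\ell_i^{-3}\le C\sum\delta_i^4/a_i\le Cw^3.$$

Let $\varkappa\ge3$. On each copy of $[0,T]$ put

$$h(t)=\chi_1(t)\,\zeta(t)\sum_{Z_k}\frac{\delta_i^2}{(t-t_i)^2},$$

summing over the points of that copy. Here $\chi_1$ is a fixed smooth function with values in $[0,1]$, equal to zero near $0$ and to one on $Z$. The functions

$$\frac{\zeta(t)}{(t-t_i)^2}=\int_0^1(1-\xi)\,\zeta''(t_i+\xi(t-t_i))\,d\xi$$

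are uniformly bounded in $W_\infty^{2\varkappa-3}\subset W_2^\varkappa$. Hence $\|h\|_W\le C\sum\delta_i^2\le Cw^2$, and $h(t_i)=\eta_i$.

For a given $t$, the terms with $|t-t_j|\ge w$ contribute at most $1/144$ to the sum, by (11). There is at most one other term, and off $\bigcup I_i$ it is at most $1/36$. This proves the last bound in (13).

On $I_i$, the $i$-th term of $h$ is at most $\eta_i+C(\sqrt{a_i}\,\delta_i^3+\delta_i^4)\le\eta_i+Cw^4$, by (8). There we also have $\zeta\le C\eta_i$ and $|t-t_j|\ge\ell_i/2$ for $j\ne i$. The other terms therefore contribute at most $C\eta_iw^2/\ell_i^2\le C\delta_i^2w^2\le Cw^4$. □

The exact constants in the following inequality are responsible for the cancellation.

**Lemma 2.4.** If $y(\tau)=y_0+y_1\tau-\tau^2+z(\tau)$ with $z$ continuous on $[-12,12]$, then

$$\int_{-12}^{12}y\,\big(y+\tfrac23\chi\big)^+d\tau\ge\tfrac43y_0-\tfrac4{15}-C\|z\|_\infty$$

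with an absolute constant $C$.

*Proof.* Let $g(y)=y(y+\frac23)^+$. Let $g_1$ equal $g$ for $y\le36$ and continue it by its tangent beyond $36$. Let $g_2=\min\{g,0\}$. The integral is at least

$$\mathcal I=\int_{|\tau|\le6}g_1(y)\,d\tau+\int_{6<|\tau|\le12}g_2(y)\,d\tau.$$

Both $g_1$ and $g_2$ are globally Lipschitz. It therefore suffices to prove $\mathcal I\ge\frac43y_0-\frac4{15}$ when $z=0$.

Write $y+\frac23=E-(\tau-\tau_0)^2$. The integrands are at least $-\frac19$. They are negative only where $-\frac23<y<0$, which is a set of measure less than $2$. Thus their negative parts contribute at least $-\frac29>-\frac4{15}$. This settles the case $y_0\le0$.

Let $y_0>0$, and suppose first that the interval $\{y>-\frac23\}$ lies in $[-6,6]$. Then $E\le36$ and

$$\mathcal I=\tfrac{16}{15}E^{5/2}-\tfrac89E^{3/2}.$$

The derivative of $\mathcal I-\frac43E$ with respect to $E$ is $\frac43(\sqrt E-1)(2E+2\sqrt E+1)$, so its minimum is at $E=1$. Hence

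$$\mathcal I\ge\tfrac43\big(E-\tfrac23\big)-\tfrac4{15}\ge\tfrac43y_0-\tfrac4{15}.$$

Otherwise we may suppose, by symmetry and concavity, that $y(2)\ge-\frac23$. Then

$$\int_0^2y\,d\tau=y_0+y(2)+\tfrac43\ge y_0+\tfrac23.$$

Since $g_1(y)\ge\frac43y-\frac19$ for all $y$, we get $\mathcal I\ge\frac43y_0+\frac89-\frac29-\frac29>\frac43y_0$. □

**Lemma 2.5.** For $u\in U$, put $q=q(u)$ and $\Delta=w^\beta+w^{\beta/2}\|u-\hat u\|$. Then, with $C$ independent of $u$,

$$\langle\nu,q\rangle\le k\langle q,(q+p_k)^+\rangle+\tfrac15M_k+C\Delta.$$

*Proof.* We have $q=e-\zeta$ with $e=\Pi(u-\hat u)\in W$. Taylor's formula in $W_2^2$, respectively in $W_2^3\subset C^2$, gives

$$|e(t+\theta)-e(t)-e'(t)\theta|\le C\|u-\hat u\|\,|\theta|^{\beta/2}.\tag{14}$$

For $t_i\in Z_k$ apply Lemma 2.4 to $y(\tau)=q(t_i+\delta_i\tau)/\eta_i$, with $y_0=q(t_i)/\eta_i$. By (12) and (14) we can take $\|z\|_\infty\le C\Delta/\eta_i$. Multiplication by $k\eta_i^2\delta_i=\frac34\nu_i\eta_i$ gives

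$$\nu_iq(t_i)\le k\int_{J_i}q(q+p_k)^++\tfrac15\nu_i\eta_i+C\nu_i\Delta.\tag{15}$$

Let $X$ be the norm of $q^+$ in $L_2(\Omega\setminus\bigcup J_i)$. We claim that

$$\int_{\Omega\setminus Z_k}q\,d\nu\le Cw^{-1/2}X+C\Delta.\tag{16}$$

By (11), points within $2w$ of a zero outside $Z_k$ lie in no $J_i$. There are three kinds of such zeros.

*Points $t_i\notin Z_k$ with $\ell_i\ge4w$.* Take the intervals with centres $t_i$ and radii $\rho_i=\min\{w,(w^\beta/a_i)^{1/2}\}$. They are disjoint, and $\zeta\le Cw^\beta$ on them by (9). By (14), $q(t_i)$ is at most the mean of $q^+$ over its interval plus $C\Delta$. Since $\eta_i<\Gamma w^\beta$, (10) gives $\nu_i^2a_i\le Cw^{\beta-2}$, and so $\nu_i/\rho_i\le C/w$. By the Cauchy–Schwarz inequality, these points contribute at most

$$\Big(\sum\nu_i^2/\rho_i\Big)^{1/2}X+C\Delta\le Cw^{-1/2}X+C\Delta.$$

*Points $t\in Z$ with $\ell(t)<4w$.* By (8), $\zeta\le Cw^\beta$ within distance $2w$ of $t$. If $t\le T-w$, average (14) over $[t-w,t+w]$. If $t>T-w$, then $t$ is a convex combination of $T$ and the midpoint of $[T-2w,T]$. In that case use the same combination of the value at $T$ and the mean over this interval. The linear term in (14) cancels in both cases. Since $T$ carries unit mass, $q(t)\le Cw^{-1/2}X+C\Delta$.

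*The endpoints $T$.* Here $q(T)\le X$.

This proves (16). Finally, $Cw^{-1/2}X\le kX^2+Cw^\beta$, and $X^2$ is the integral of $q(q+p_k)^+$ outside $\bigcup J_i$. Adding (15) and (16) completes the proof. □

**Proof of Theorem 2.1.** Consider the corrected energy

$$F_k=k\Big[f(\lambda_k)-\langle\lambda_k,p_k\rangle+\tfrac1{15}M_k\Big]+\tfrac12\|\lambda_k\|^2.$$

*Lower bound.* For $\lambda\ge0$,

$$\lambda(a_i\theta^2-\eta_i)+\frac{\lambda^2}{2k}\ge-\frac k2\big[(\eta_i-a_i\theta^2)^+\big]^2.$$

The integral of the right-hand side in $\theta$ is $-\frac25\nu_i\eta_i$. By (12) and the $L_1$ bound,

$$\langle\lambda_k,\zeta\rangle+\frac{\|\lambda_k\|^2}{2k}\ge Q_k+N_k-\tfrac25M_k-Cw^\beta.\tag{17}$$

Also $\langle\lambda_k,p_k\rangle\le\frac23N_k+\frac1{27}Q_k$ by (12). Together with (6), this yields

$$F_k/k\ge\tfrac\sigma4\varepsilon_k^2+\tfrac{26}{27}Q_k+\tfrac13(N_k-M_k)-Cw^\beta.$$

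Lemma 2.3 and Young's inequality now give

$$F_k/k\ge\tfrac\sigma8\varepsilon_k^2+\tfrac12Q_k-Ck^{-s}.\tag{18}$$

*Increment.* By (3) and (4),

$$f(\lambda_k)\ge\mu-S(u_k)-\langle\lambda_k,q_k\rangle,\qquad\tfrac12\|\lambda_{k+1}\|^2-\tfrac12\|\lambda_k\|^2\le\langle\lambda_{k+1},q_k\rangle.$$

Combining these with (5) and $k\alpha_k\le Ck^{-s}$, we obtain

$$F_{k+1}-F_k\le D_1+D_2+D_3+Ck^{-s},$$

where

$$\begin{aligned}D_1&=\mu-S(u_k)-k\langle d_k,q_k+p_k\rangle,\\ D_2&=-\langle\lambda_{k+1},(k+1)p_{k+1}-kp_k\rangle,\\ D_3&=\tfrac1{15}\big[(k+1)M_{k+1}-kM_k\big].\end{aligned}$$

Since $p_k\ge0$, (4) implies $d_k(q_k+p_k)\ge q_k(q_k+p_k)^+$ pointwise. By (1) and Lemma 2.5,

$$D_1\le\tfrac15M_k-\tfrac\sigma2\varepsilon_{k+1}^2+C\Delta_{k+1}.\tag{19}$$

The quantity $k\eta_{i,k}$ is a multiple of $k^{1/3}$, so

$$\tfrac13\eta_{i,k+1}\le(k+1)\eta_{i,k+1}-k\eta_{i,k}\le\tfrac13\eta_{i,k}.\tag{20}$$

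Hence $(k+1)p_{k+1}-kp_k\ge\frac29\eta_{i,k+1}$ on $I_{i,k+1}$ for every $t_i\in Z_{k+1}$. Elsewhere this difference can be negative only on the sets $J_{i,k}\setminus I_{i,k+1}$ with $t_i\in Z_k$. On such a set the argument of $\chi$ changes by at most $4/k$, and $\chi$ has Lipschitz constant $1/6$. By (12), the difference there is at least

$$-\tfrac49\eta_{i,k}\ge-\eta_{i,k+1}\ge-\zeta/18.$$

Using Lemma 2.3 at step $k+1$, we find

$$D_2\le-\tfrac29N_{k+1}+\tfrac1{18}Q_{k+1}\le-\tfrac29M_{k+1}+\tfrac1{12}Q_{k+1}+C\Delta_{k+1}.\tag{21}$$

Put $\gamma_k=\nu(Z_{k+1}\setminus Z_k)$, so that $\sum\gamma_k\le\nu(\Omega)$. The points of $Z_{k+1}\setminus Z_k$ satisfy $\eta_{i,k+1}\le\eta_{i,k}<\Gamma k^{-s}$. Thus (20) gives

$$D_3\le\tfrac1{45}M_k+Ck^{1-s}\gamma_k.\tag{22}$$

Now $\frac15+\frac1{45}=\frac29$. The terms containing $M$ in (19), (21) and (22) therefore add up to $\frac29(M_k-M_{k+1})$. This is at most $Ck^{-5/3}$, because $M_{k+1}\ge(k/(k+1))^{2/3}M_k$. Moreover, $C\Delta_{k+1}-\frac\sigma2\varepsilon_{k+1}^2\le Ck^{-s}$. Estimating $Q_{k+1}$ by (18), we arrive at

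$$\Big(1-\frac1{6(k+1)}\Big)F_{k+1}\le F_k+Ck^{-s}+Ck^{1-s}\gamma_k.$$

*Summation.* Multiply this inequality by $\pi_k=\prod_{j=1}^k(1-\frac1{6j})$, which lies between two positive multiples of $k^{-1/6}$, and sum over $k<n$. Since $1-s\ge\frac15>\frac16$, we obtain $\pi_nF_n\le Cn^{1-s-1/6}$, that is,

$$F_n\le Cn^{1-s}.\tag{23}$$

By (18), $\varepsilon_n^2\le Cn^{-s}$. The estimate for the multipliers follows from (7). □

*Remark.* The unit mass at $T$ was needed only for zeros within distance $w$ of $T$. If all constraints are inactive at $T$ along the optimal trajectory, the theorem also holds without the repeated terminal constraint.

## 3. SHARPNESS OF THE EXPONENTS

**Theorem 3.1.** Under the assumptions of Theorem 2.1, let $m=1$, let $\zeta$ have a single zero $t_0$, and suppose that $t_0\in(0,T)$ and $\nu_0=\nu(\{t_0\})>0$. Then every sequence generated by (2) satisfies $\|\lambda_k\|\to\infty$. For all large $k$:

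(a) if $\zeta''(t_0)=0$, then $\|u_k-\hat u\|\ge ck^{-s/2}$;

(b) if $\zeta''(t_0)>0$, then $ck^{-2/3}\le f(\lambda_k)\le Ck^{-2/3}$.

*Proof.* By Theorem 2.1, a weak cluster point of $\{\lambda_k\}$ in $H$ would act on $W$ as a point mass at $t_0$. This is impossible, so $\|\lambda_k\|\to\infty$.

By (23) and the $L_1$ bound,

$$kf(\lambda_k)+\tfrac12\|\lambda_k\|^2\le Ck^{1-s}+Ck\max p_k.$$

In case (a) we have $p_k=0$, and we put $v_k=w_k$. In case (b) we put $v_k=k^{-1/3}$. The displayed inequality gives the upper bound in (b), and it gives $\|\lambda_k\|^2\le C/v_k$ in both cases.

For a small fixed $\xi>0$, the mass of $\lambda_k$ in $|t-t_0|\le\xi v_k$ is therefore at most $\nu_0/4$. Choose a smooth $h_0$ supported in $(0,T)$ with $0\le h_0\le1=h_0(t_0)$. Since $\langle\lambda_k,h_0\rangle\to\nu_0$, the function $h=(t-t_0)^2h_0$ satisfies

$$\langle\lambda_k-\nu,h\rangle=\langle\lambda_k,h\rangle\ge\tfrac12\nu_0\xi^2v_k^2.\tag{24}$$

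In case (b), $\zeta\ge ch$, so (3) and (24) give the lower bound.

In case (a) with $\varkappa\ge3$, (7) and (24) give $\varepsilon_k+\sqrt{\alpha_{k-1}}\ge cw_k^2$. For $\varkappa=2$ take instead $h=\chi_0((t-t_0)/(\xi w_k))$. Then $\langle\nu-\lambda_k,h\rangle\ge\frac34\nu_0$ and $\|h\|_W\le Cw_k^{-3/2}$, so $\varepsilon_k+\sqrt{\alpha_{k-1}}\ge cw_k^{3/2}$. Since $\sqrt{\alpha_{k-1}}=o(k^{-s/2})$, assertion (a) follows. □

**Example.** Both cases occur for every $\varkappa\ge2$ with constant data. On $[0,1]$ take the system $y^{(\varkappa)}=u$, the constraint $y\le0$, and $\psi=u^2/2$. With $\theta=t-\frac12$ define

$$\zeta=|\theta|^3\quad(\varkappa=2),\qquad\zeta=\theta^4+(-1)^\varkappa|\theta|^{2\varkappa-1}\quad(\varkappa\ge3).$$

This function is positive except at $t=\frac12$. The measure $\nu=(-1)^\varkappa\zeta^{(2\varkappa)}$ is the mass $2(2\varkappa-1)!$ at that point.

Take as initial state the values at $0$ of $-\zeta$ and its first $\varkappa-1$ derivatives, and let $\hat u=-\zeta^{(\varkappa)}$. For $h\in W$, integration by parts gives

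$$\int_0^1\hat u\,h^{(\varkappa)}dt+\langle\nu,h\rangle=\Lambda\big(h(1),\dots,h^{(\varkappa-1)}(1)\big)$$

with a linear form $\Lambda$. Choose $\varphi=-\Lambda$. Then $\hat u$ is feasible, minimizes $S+\langle\nu,q\rangle$ and satisfies complementarity. It is therefore the solution, with multiplier $\nu$.

Assumptions (i)–(iii) hold and case (a) applies. The control error thus has exact order $k^{-3/8}$ for $\varkappa=2$ and $k^{-2/5}$ for $\varkappa\ge3$, even when the subproblems are solved exactly. The same construction with $\zeta+\theta^2$ gives case (b).

## 4. CONCLUSION

For the problems of Sec. 1 and tolerances $O(k^{-1-s})$, the scheme of [9] converges in norm without bounded multipliers. Its worst-case exponent is $3/8$ for constraints of order two and $2/5$ for all higher orders. Both exceed the exponent $1/3$ that the dual gap can provide.

Smoothness of the cost and the absence of control constraints were used, in particular, for the regularity of the optimal slack and for estimate (7). The theorem does not cover control constraints, nonsmooth costs, or state constraints of different orders.
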